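\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\stat}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\pf}{\medskip\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\title{The mean number of stationary points\\ in a general Gaussian landscape of constant variance\\ and the onset of replica symmetry breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a smooth non-degenerate Gaussian field of constant variance $N$ on a manifold without boundary, added to an arbitrary smooth confining potential. No symmetry or solvability is assumed. We prove that if the energy gained from the disorder is $O(N)$ and replica symmetry is broken in the zero-temperature limit, then the mean number of stationary points is exponentially large in $N$. This stays true if only low-lying points are counted, and if only an arbitrarily small fixed fraction of the disorder is averaged. An example shows that the averaging cannot be dropped altogether. The same method shows that when the mean number $e^{\Lambda}$ is subexponential, the standard deviation of the ground-state energy is at least of order $(N/(1+\Lambda))^{1/3}$. At finite temperature we prove that a fluctuating overlap gives the Gibbs-Bogoliubov-Feynman functional, with a weak self-attraction added, exponentially many stationary points on average over the disorder and the strength of the attraction.

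\medskip\noindent PACS: 05.40.-a, 75.10.Nr
\end{abstract}

There are two standard ways to decide whether a random energy landscape is glassy. One samples two configurations from the Gibbs measure and asks whether replica symmetry is broken. The other counts stationary points by the Kac-Rice formula and asks whether their mean number grows exponentially \cite{F04,BD,AB}. The two calculations have almost nothing in common. It is nevertheless a working principle of the subject that the first kind of glassiness, at zero temperature, entails the second.

The landscapes in question have the form
\begin{equation}\label{model}
\cH(x)=U(x)-V(x),\qquad \E\,V(x)V(y)=N R(x,y),\qquad R(x,x)=1 .
\end{equation}
Here $x$ ranges over a manifold $M$, the potential $U$ is deterministic, $V$ is a centred Gaussian field, and $\E$ is the disorder average. The correlation $R$ serves as the overlap of two configurations. The choice $M=\mathbb{R}^N$, $U=\mu|x|^2/2$, $R=f(|x-y|^2/2N)$ describes a particle in an isotropic random potential. Elastic manifolds and spherical spin glasses with one or several species are also of the form (\ref{model}).

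For the particle, the principle was formulated by Fyodorov, Sommers and Williams \cite{FSW}, following \cite{F04}. They compared an explicit complexity with an explicit replica solution, and concluded that broken replica symmetry requires exponentially many stationary points, though these need not be minima. They also asked for a counterpart at finite temperature. The comparison has since been made for other confining potentials \cite{FW}, for spherical models in a field \cite{FLD14,BCNS,HS}, and for the elastic manifold \cite{FLD20,BBM,BK}. In each case both sides are computed by using rotational invariance, and the thresholds are then seen to agree. For general Gaussian fields, the theorems of Chatterjee \cite{Ch} and of Ding, Eldan and Zhai \cite{DEZ} produce many well separated points of nearly minimal energy. Such points need not be stationary. The spherical Sherrington-Kirkpatrick model has plenty of them, and only $2N$ stationary points.

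Our goal is to prove the principle for general landscapes (\ref{model}) without computing either side. The link is one random variable attached to the ground state, the difference between its equilibrium and linear responses to the disorder. We show that the mean number of stationary points controls the exponential moments of this difference, and that replica symmetry breaking makes these moments large. The same estimate shows that the Tracy-Widom exponents $1/3$ and $3/2$ are extremal among landscapes with few stationary points. We then show by an example that some averaging is necessary, and finally treat finite temperatures.

The objects $M,U,R$ may all depend on $N$, and $N$ need not be the dimension of $M$. We use the following assumptions.

\smallskip\noindent
(A) $M$ is a smooth finite-dimensional manifold without boundary, and $U$ and $V$ are smooth. We have $R(x,y)<1$ for $x\ne y$, and the matrix $g_{ij}(x)=\E\,\partial_iV(x)\partial_jV(x)$ is positive definite. If $M$ is not compact, then $U\to+\infty$ and, almost surely, $V/U\to0$ at infinity.

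\smallskip\noindent
(B) For a constant $\cE>0$ independent of $N$,
\[
\E\left[\min(U-V)-\min(U-2V)\right]\le \cE N .
\]

Models with the symmetry $x\to-x$ are covered by passing to the quotient. For $U=0$, condition (B) says that $\E\max V\le\cE N$. For the particle with $\mu>0$ it holds with $\cE=2|f'(0)|/\mu$, by the Sudakov-Fernique inequality.

Let $\nu$ be any nonzero measure on $M$ with $\int e^{-cU}d\nu<\infty$ for all $c>0$. Put $Z_\beta=\int e^{-\beta\cH}d\nu$, and let $\langle\ldots\rangle$ be the average over independent samples $x,x'$ from the Gibbs measure $Z_\beta^{-1}e^{-\beta\cH}d\nu$. By a zero-temperature limit we mean a sequence $\beta=\beta_N$ along which the free energy becomes the ground-state energy:

\smallskip\noindent
(C) $\beta_N\ge1$, $\ln\beta_N=o(N)$, and $-b^{-1}\E\ln Z_b=\E\min\cH+o(N)$ for $b=\beta_N$ and $b=\beta_N/2$.

\smallskip
The amount of replica symmetry breaking in this limit is
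\begin{equation}\label{gamma}
\gamma=\lim_{\delta\downarrow0}\gamma_\delta,\qquad
\gamma_\delta=\liminf_{N\to\infty}\ \beta_N\,\E\left\langle (1-R(x,x'))\,{\bf 1}\{R(x,x')\le1-\delta\}\right\rangle .
\end{equation}
Thus $\gamma>0$ means that two replicas lie macroscopically apart with probability of the order of the temperature. This is the usual zero-temperature notion \cite{AC}. If $\beta_N\E\langle{\bf 1}\{R\le q\}\rangle$ converges for $q<1$ to a Parisi function $w(q)$, then $\gamma=\int_{-1}^1w(q)\,dq$. One-step and full breaking are treated alike.

Let $\#_s$ be the total number of stationary points of $\cH$. For real $t$, let $\cS_t$ be the set of points $x$ such that
\begin{equation}\label{St}
\cH(y)\ge\cH(x)-tN\left(1-R(x,y)\right)\qquad\mbox{for all } y\in M,
\end{equation}
and let $\#_t$ be its cardinality. Every such $x$ is stationary, because the right-hand side has zero gradient at $y=x$. For $t>0$ it also satisfies $\cH(x)\le\min\cH+2tN$ and $\nabla^2\cH(x)\ge-t\,g(x)$. So for small $t$ we are counting exact stationary points that are nearly ground states and nearly stable. The number $\#_t$ increases with $t$, and $1\le\#_t\le\#_s$ for $t\ge0$.

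\stat{Theorem 1} {\it Assume (A), (B), (C) and $\gamma>0$. Fix $\varepsilon\in(0,1]$ and write $V=\sqrt{1-\varepsilon^2}\,V_1+\varepsilon V_2$, where $V_1,V_2$ are independent copies of $V$. Let $\E_2$ denote the average over $V_2$ alone. Then for each $0<\eta\le\varepsilon^2\cE$, with probability tending to one,
\begin{equation}\label{main}
\frac1N\ln\E_2\,\#_\eta\ \ge\ 10^{-4}\,\frac{\eta\,\gamma^3}{\cE^2}\,.
\end{equation}
In particular,} $\ \liminf_{N\to\infty}N^{-1}\ln\E\,\#_s\ge10^{-4}\gamma^3/\cE$.

\medskip
Read backwards, the theorem says that under (A)--(C) a vanishing annealed complexity proves $\gamma=0$. No Parisi formula is needed for this, and no convexity of the covariance.

We start with some conventions. Add a constant to $U$ so that $U\ge1$. For a continuous function $h$ with $h/U\to0$ at infinity, put $\psi(h)=\max(h-U)$, so that $\psi(V)=-\min\cH$. If $x$ attains this maximum, then
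\begin{equation}\label{apriori}
h(x)\le\psi(2h)-\psi(h),\qquad U(x)\le\psi(2h)-2\psi(h).
\end{equation}
Write $Y=\psi(2V)-\psi(V)$, so that (B) reads $\E Y\le\cE N$, and write $K_x=NR(x,\cdot)$.

Expand $V=\sum_k\xi_k\phi_k$ with independent standard Gaussian $\xi_k$. The series converges in every $L^p$ for the norm $\sup|h|/U$ \cite{Bog}. The vectors $\Phi(x)=(\phi_k(x))_k\in\ell^2$ satisfy $\Phi(x)\cdot\Phi(y)=NR(x,y)$. Hence $\psi(V)$ and $b^{-1}\ln Z_b$ are $\sqrt N$-Lipschitz functions of $\xi$. By concentration we mean the bound $\ln\E e^{c(F-\E F)}\le c^2l^2/2$ for an $l$-Lipschitz function $F$. Concentration and (\ref{apriori}) show that $U$, and hence each Gaussian field used below, has finite moments of all orders when evaluated at a maximizer. This justifies the interchanges of sums, integrals and averages that follow.

Under (A), almost surely $\cH$ has a unique global minimum $x_*$ \cite[Lemma 2.6]{KP} and no degenerate stationary point \cite[Prop.~6.5]{AW}. Let $\lambda_i>0$ be the eigenvalues of $(\nabla^2\cH(x_*))^{-1}g(x_*)$, and define
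\begin{equation}\label{D}
\chi=\sum_i\lambda_i,\qquad D=V(x_*)-\chi .
\end{equation}
By Gaussian integration by parts, $\E V(x_*)$ is the full mean response of $\Phi(x_*)$ to the variables $\xi_k$, jumps included. The linear response $\chi$ accounts only for the continuous motion of $x_*$. The variable $D$ is the difference mentioned above.

The first observation is that subtracting $tK_{x_*}$ from $V$ raises the energy of the ground state but leaves it stationary. The logarithm of the Jacobian of this operation, Gaussian weight included, is
\begin{equation}\label{L}
L(t)=tV(x_*)-\frac{t^2N}{2}+\sum_i\ln|1-t\lambda_i|
=tD-\frac{t^2N}{2}+\sum_i k(t\lambda_i),
\end{equation}
where $k(u)=u+\ln|1-u|$.

\stat{Lemma 1} {\it Assume (A). For every real $t$ and every Borel function $w\ge0$,}
\begin{equation}\label{count}
\E\sum_{x\in\cS_t}w\big(tN-\cH(x)\big)\ \ge\ \E\left[e^{L(t)}\,w(\psi(V))\right].
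\end{equation}

\pf We use the weighted Kac-Rice formula, in local coordinates:
\begin{equation}\label{KR}
\E\sum_{x:\,\nabla\cH(x)=0}G(x,V)=\int_M p_x\,\E_x\left[\,|\det\nabla^2\cH(x)|\,G(x,V)\right]dx .
\end{equation}
Here $p_x$ is the density of $\nabla\cH(x)$ at zero, and $\E_x$ is the Gaussian average conditioned on $\nabla\cH(x)=0$. For bounded continuous $G$ with compact support in $x$ this is \cite[Thm.~6.4]{AW}. Both sides are integrals of $G$ against measures, so it extends to all Borel $G\ge0$.

Differentiating $\E V(x)^2=N$ shows that $V(x)$ is independent of $\nabla V(x)$, and that $\nabla^2K_x(x)=-g(x)$. Under $\E_x$, therefore, $V(x)$ is still centred with variance $N$, and its covariance with the field is still $K_x$. The Cameron-Martin formula gives
\[
\E_x\,G(V+tK_x)=\E_x\left[G(V)\,e^{tV(x)-t^2N/2}\right].
\]
Put $I(x,h)=w(\psi(h))\,{\bf 1}\{h(x)-U(x)=\psi(h)\}$. The left-hand side of (\ref{count}) is the mean sum of $I(x,V+tK_x)$ over the stationary points. By (\ref{KR}) and the last display it equals
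\[
\int_M p_x\,\E_x\left[\,|\det(\nabla^2\cH(x)-tg(x))|\;e^{tV(x)-t^2N/2}\,I(x,V)\right]dx .
\]
Discard the event $\det\nabla^2\cH(x)=0$, factor out $|\det\nabla^2\cH(x)|$, and use (\ref{KR}) from right to left. Only $x=x_*$ contributes to the resulting sum, and we obtain (\ref{count}). \done

For a single $t$ the terms $k(t\lambda_i)$ may be very negative, and we know nothing about the spectrum of the Hessian. We remove this difficulty by averaging over $t$. For $0<a\le\eta$ put $r=\sqrt{a/\eta}$. Let $\omega$ be the probability measure with density $\frac32a^{3/2}t^{-5/2}$ on $[a,\eta]$ and with its remaining mass at $t=0$. Then for every $\lambda\ge0$,
\begin{equation}\label{omega}
\int t\,d\omega=3a(1-r),\qquad \int t^2d\omega\le3a\eta r,\qquad \int k(t\lambda)\,d\omega\ge-6ar\lambda .
\end{equation}
The first two relations are immediate. For the third, integrate by parts to find
\[
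\int_0^\infty k(u)\,u^{-5/2}du=\frac23\ {\rm p.v.}\!\int_0^\infty\frac{du}{\sqrt u\,(u-1)}=0 ,
\]
where the last integral vanishes by the substitution $u\to1/u$. The function $k$ changes sign only once, from negative to positive. Hence $\int_c^\infty k(u)u^{-5/2}du\ge0$ for all $c\ge0$. Since $k(u)\le2u$, we get
\[
\int_a^\eta k(t\lambda)\,t^{-5/2}dt\ge-\int_\eta^\infty2\lambda\, t^{-3/2}dt=-4\lambda\eta^{-1/2},
\]
which proves (\ref{omega}).

\stat{Lemma 2} {\it Assume (A) and (B). For $0<a\le\eta\le\cE$,}
\begin{equation}\label{master}
\ln\E\,e^{aD}\le\frac13\ln\E\,\#_\eta+30\,N\cE\,a^{3/2}\eta^{-1/2}.
\end{equation}

\pf By (\ref{apriori}) we have $\chi\le Y-D$. So (\ref{L}) and (\ref{omega}) give
\[
\int L\,d\omega\ge3a(1-r)D-\tfrac32a\eta rN-6ar\chi\ge paD-B,
\]
where $p=3(1+r)$ and $B=ar(\frac32\cE N+6Y)$. Jensen's inequality and Lemma 1 with $w=1$ yield
\[
\E\,e^{paD-B}\le\int\E\,e^{L(t)}d\omega\le\E\,\#_\eta .
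\]
The variable $B$ has mean at most $\frac{15}2ar\cE N$ and is $18ar\sqrt N$-Lipschitz. By H\"older's inequality, concentration and $p\ge3$,
\[
\ln\E\,e^{aD}\le\frac1p\ln\E\,\#_\eta+\frac{p-1}{p}\ln\E\,e^{B/(p-1)}
\le\frac13\ln\E\,\#_\eta+\frac52ar\cE N+27a^2r^2N .
\]
Finally, $ar\le\cE$. \done

The variable $D$ depends on fine details of the landscape near $x_*$, which the Gibbs measure need not see. We therefore pass to a quantity that involves ground-state energies only. Let $V'$ be an independent copy of $V$, with average $\E'$.

\stat{Lemma 3} {\it Assume (A). Let $0<\theta_0<\pi/2$, $\tau=-\ln\cos\theta_0$, and
\[
J=\psi(V)-\E'\psi(V\cos\theta_0+V'\sin\theta_0).
\]
Then $\E\,e^{aJ/\tau}\le\E\,e^{aD}$ for all $a>0$.}

\pf Put $V_\theta=V\cos\theta+V'\sin\theta$, which has the law of $V$. Let $x_\theta,\chi_\theta,D_\theta$ be the quantities $x_*,\chi,D$ for the landscape $\cH_\theta=U-V_\theta$. We claim that for $0<\theta\le\pi/2$, almost surely,
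\begin{equation}\label{stein}
\E'\,V'(x_\theta)\ge\sin\theta\ \E'\chi_\theta .
\end{equation}
Freeze all Gaussian variables except one coefficient $\xi'_k$ of $V'$. For almost every $\xi_k'$, the number $u(\xi'_k)=\phi_k(x_\theta)$ is the derivative of the convex function $\psi(V_\theta)/\sin\theta$. Thus $u$ is bounded and nondecreasing. Integration by parts gives $\E[\xi_k'u(\xi_k')]\ge\E\,u'(\xi_k')$, because the singular part of $du$ is nonnegative. Wherever the minimum is unique and non-degenerate, the implicit function theorem gives
\[
u'=\sin\theta\ \nabla\phi_k^{\,T}(\nabla^2\cH_\theta)^{-1}\nabla\phi_k\quad\mbox{at } x_\theta .
\]
Summing over $k$ and using $\sum_k\nabla\phi_k\nabla\phi_k^{\,T}=g$ proves (\ref{stein}).

The function $\theta\mapsto\psi(V_\theta)$ is locally Lipschitz. Its derivative is almost everywhere equal to $-\tan\theta\,V_\theta(x_\theta)+V'(x_\theta)/\cos\theta$. By (\ref{stein}),
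\[
J\le\int_0^{\theta_0}\tan\theta\ \E'D_\theta\,d\theta .
\]
The weight $\tan\theta\,d\theta$ has total mass $\tau$, and each $D_\theta$ has the law of $D$. Jensen's inequality completes the proof. \done

It remains to show that replica symmetry breaking makes the exponential moments of $J$ large. We deepen the landscape slightly around a Gibbs sample. This costs little probability, and when $\gamma>0$ a definite amount of the energy gained is lost as soon as the disorder is slightly refreshed.

\medskip\noindent{\it Proof of Theorem 1.} Write $\beta=\beta_N$, and let $\Delta(x)=\cH(x)-\min\cH$. Probabilities of events involving $x,x'$ refer to the joint law of the disorder and the samples. We have $\langle e^{\beta\Delta/2}\rangle=e^{\beta X}$, where
\[
X=\tfrac12\psi(V)+\beta^{-1}\ln Z_{\beta/2}-\beta^{-1}\ln Z_\beta .
\]
This variable is $2\sqrt N$-Lipschitz, and its mean is $o(N)$ by (C). Jensen's inequality, Markov's inequality and concentration give, for each $\zeta>0$ and large $N$,
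\begin{equation}\label{cool}
\E\langle\Delta\rangle=o(N),\qquad \Prob(\Delta(x)>\zeta N)\le e^{-c(\zeta)N},\quad c(\zeta)>0 .
\end{equation}
Integration by parts gives $\beta N\E\langle1-R\rangle=\E\langle V(x)\rangle$. Since $V(x)\le Y+\Delta(x)$, it follows that $\gamma\le\cE$.

Fix $0<\delta<1/2$ and $s>0$. Then fix $\theta_0>0$ so small that
\begin{equation}\label{theta}
\cos\theta_0\ge1-\delta,\qquad 8\cE(1-\cos\theta_0)\le s\delta^3 .
\end{equation}
From now on only $V_2$ is refreshed. We put
\[
V_\theta=\sqrt{1-\varepsilon^2}\,V_1+\varepsilon(V_2\cos\theta+V'\sin\theta),\qquad J=\psi(V)-\E'\psi(V_{\theta_0}),
\]
\[
a=\frac{\eta}{\varepsilon^2}\left(\frac{\gamma}{90\cE}\right)^2,\qquad Q(V_1)=\ln\E_2\,e^{aJ/\tau},
\]
and we bound $Q$ from both sides.

\smallskip
{\it The upper bound.} Let $\tilde Y=\psi(V+\varepsilon V_2)-\psi(V)$. The field $V+\varepsilon V_2$ has the law of $\sqrt{1+3\varepsilon^2}\,V$, and $c\mapsto\E\psi(cV)$ is convex. Together with the definition of $\psi$ this gives
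\begin{equation}\label{Ytilde}
\E\tilde Y\le\tfrac32\varepsilon^2\cE N,\qquad \varepsilon V_2(x)\le\tilde Y+\Delta(x).
\end{equation}
By concentration, $\E_2\tilde Y\le2\varepsilon^2\cE N$ with probability tending to one. For such $V_1$, regard $U-\sqrt{1-\varepsilon^2}\,V_1$ as the deterministic potential and $\varepsilon V_2$ as the field. Lemmas 2 and 3 then apply with $(N,\cE,\eta)$ replaced by $(\varepsilon^2N,2\cE,\eta/\varepsilon^2)$. This replacement leaves the set (\ref{St}) unchanged. With our value of $a$ we obtain
\begin{equation}\label{upper}
Q\le\tfrac13\ln\E_2\,\#_\eta+\tfrac23\,a\varepsilon^2\gamma N .
\end{equation}

{\it Pinning a sample.} Let $\tilde s=s/(\varepsilon\cos\theta_0)\le2s/\varepsilon$. Write $\E_2e^{aJ/\tau}=\int\E_2[e^{aJ/\tau}P(x)]\,\nu(dx)$, where $P(x)=e^{-\beta\cH(x)}/Z_\beta$. For each $x$ make the Cameron-Martin shift $V_2\to V_2+\tilde sK_x$. It produces the factor $\exp(-\tilde sV_2(x)-\tilde s^2N/2)$. It can only increase $P(x)$, because $K_x$ is largest at $x$. It turns $J$ into
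\[
\psi(V+\varepsilon\tilde sK_x)-\E'\psi(V_{\theta_0}+sK_x).
\]
The first term here is at least $\psi(V)-\Delta(x)+sN$, which is at least $\psi(V+sK_x)-\Delta(x)$. Define
\[
F(\theta)=\E\left\langle\psi(V_\theta+sK_x)\right\rangle ,
\]
where $x$ is always sampled from the Gibbs measure of the original field $V$. Jensen's inequality, (\ref{cool}) and (\ref{Ytilde}) give
\begin{equation}\label{pin}
\E Q\ge\frac a\tau\left[F(0)-F(\theta_0)\right]-\left(\frac{3s\cE}{\varepsilon}+\frac{2s^2}{\varepsilon^2}\right)N-o(N).
\end{equation}

{\it The decay of $F$.} Let $\hat x$ be a maximizer of $V_\theta+sK_x-U$, chosen as a measurable function of $(V_\theta,x)$, and define $\hat x'$ from $x'$ in the same way. Put $W=V_2\sin\theta-V'\cos\theta$. Then $dV_\theta/d\theta=-\varepsilon W$, so $F$ is absolutely continuous and $F'(\theta)=-\varepsilon\,\E\langle W(\hat x)\rangle$ for almost every $\theta$.

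The field $W$ has the law of $V$ and is independent of $(V_1,V_\theta)$. Moreover, $V$ equals $\varepsilon W\sin\theta$ plus a function of $(V_1,V_\theta)$. For fixed $x$, the point $\hat x$ does not depend on $W$. Integration by parts in $W$ therefore acts on the Gibbs weight alone:
\[
\E\langle W(\hat x)\rangle=\varepsilon\beta\sin\theta\ \E\left\langle\Phi(\hat x)\cdot(\Phi(x)-\Phi(x'))\right\rangle .
\]
Symmetrizing in the two replicas, we find
\begin{equation}\label{key}
-F'(\theta)=\tfrac12\varepsilon^2\beta\sin\theta\ \E\langle\Pi\rangle,\qquad
\Pi=\big(\Phi(\hat x)-\Phi(\hat x')\big)\cdot\big(\Phi(x)-\Phi(x')\big).
\end{equation}
Now $\hat x$ does at least as well as $\hat x'$ in the problem pinned at $x$, and conversely for $x'$. Adding these two inequalities shows that $\Pi\ge0$ always. We may therefore discard the pairs of nearby replicas, about which we know nothing.

For the remaining pairs we show that $\hat x$ is close to $x$. Comparing $\hat x$ with $x$, and then using (\ref{Ytilde}), we get
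\begin{align*}
sN\big(1-R(x,\hat x)\big)&\le\psi(V_\theta)-V_\theta(x)+U(x)\\
&\le[\psi(V_\theta)-\psi(V)]+2\Delta(x)+(1-\cos\theta)\tilde Y+|V'(x)| .
\end{align*}
The bracket has mean zero, and $V'(x)$ is a centred Gaussian variable of variance $N$. By concentration, (\ref{cool}) and (\ref{Ytilde}), the right-hand side is at most $2\cE(1-\cos\theta_0)N$ outside an event of probability $e^{-cN}$, uniformly in $\theta\le\theta_0$. By (\ref{theta}) we then have $1-R(x,\hat x)\le\delta^3/4$. The same holds for $x'$.

If in addition $R(x,x')\le1-\delta$, then $|\Phi(\hat x)-\Phi(x)|$ and $|\Phi(\hat x')-\Phi(x')|$ are both at most $\frac\delta2|\Phi(x)-\Phi(x')|$. Hence
\[
\Pi\ge(1-\delta)\,|\Phi(x)-\Phi(x')|^2=2N(1-\delta)\big(1-R(x,x')\big).
\]
The exceptional event is negligible because $\beta e^{-cN}\to0$. Inserting this in (\ref{key}) and integrating over $\theta$ gives
\[
F(0)-F(\theta_0)\ge\varepsilon^2N(1-\cos\theta_0)\left[(1-\delta)\gamma_\delta-o(1)\right].
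\]

{\it Conclusion.} We have $(1-\cos\theta_0)/\tau\ge\cos\theta_0\ge1-\delta$. The function $Q$ is $(2a\sqrt N/\tau)$-Lipschitz in the coefficients of $V_1$, so $(Q-\E Q)/N\to0$ in probability. Combining (\ref{upper}) and (\ref{pin}), we find that with probability tending to one
\[
\frac1N\ln\E_2\,\#_\eta\ge3a\varepsilon^2\left[(1-\delta)^2\gamma_\delta-\tfrac23\gamma\right]-\frac{9s\cE}{\varepsilon}-\frac{6s^2}{\varepsilon^2}-o(1).
\]
As $\delta,s\to0$, the constant on the right tends to $a\varepsilon^2\gamma=\eta\gamma^3/(8100\,\cE^2)$. Small fixed $\delta$ and $s$ therefore give (\ref{main}). The last assertion is the case $\varepsilon=1$, $\eta=\cE$. \done

Lemma 2 also constrains the distribution of the ground-state energy. For a general centred field of variance $N$ with $\E\max V=O(N)$, the standard deviation of the maximum is known to be at least of order one \cite{DEZ,CCK}, and the random energy model attains this order. With few stationary points much more is true.

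\stat{Theorem 2} {\it Assume (A) and (B), and let $\Lambda=\ln\E\,\#_s$. If $1+\Lambda\le\cE^2N$, then $\min\cH$ has a probability density bounded by $31\,(\cE(1+\Lambda)/N)^{1/3}$, and its standard deviation satisfies
\begin{equation}\label{sigma}
\sigma\ge\frac1{108}\left(\frac{N}{\cE(1+\Lambda)}\right)^{1/3}.
\end{equation}
If $\Lambda=o(N)$, then for $0<\zeta\le\cE/21$,}
\begin{equation}\label{LD}
\liminf_{N\to\infty}\frac1N\ln\Prob\left(\min\cH\le\E\min\cH-\zeta N\right)\ge-100\sqrt{\cE}\,\zeta^{3/2}.
\end{equation}

\pf Write $\psi=\psi(V)$ and $\bar P(u)=\Prob(\psi>u)>0$. For $t>0$ the set $\cS_{-t}$ is contained in $\{x_*\}$. Lemma 1, with $-t$ in place of $t$ and $w={\bf 1}_{(u,\infty)}$, gives $\bar P(u+tN)\ge\E[e^{L(-t)};\psi>u]$. Since $1-e^{L}\le-L$,
\[
\bar P(u)-\bar P(u+tN)\le\E\Big[\,tV(x_*)+\frac{t^2N}2-\sum_i\ln(1+t\lambda_i)\ ;\ \psi>u\Big].
\]
In particular $\bar P$ is Lipschitz. Divide by $tN$ and let $t\downarrow0$. By monotone convergence, $-\bar P'(u)\le N^{-1}\E[D;\psi>u]$ for almost every $u$.

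Put $\ell(u)=\Lambda-\ln\bar P(u)$. Jensen's inequality and Lemma 2 with $\eta=\cE$ give
\[
a\,\E[D\,|\,\psi>u]\le\ell+30N\sqrt{\cE}\,a^{3/2},\qquad 0<a\le\cE .
\]
If $\ell\le\cE^2N$, take $a=(\ell/(N\sqrt\cE))^{2/3}$, or let $a\downarrow0$ when $\ell=0$. Otherwise first increase $\cE$ to $\sqrt{\ell/N}$, which preserves (B). In both cases
\begin{equation}\label{hazard}
\ell'=-\bar P'/\bar P\le31\max\left\{(\cE\ell/N)^{1/3},\ (\ell/N)^{1/2}\right\}.
\end{equation}
For $0<\alpha<1$ we have $\bar P\ell^\alpha\le(\bar P\ell)^\alpha\le(1+\Lambda)^\alpha$. This proves the bound on the density. A density bounded by $c$ has variance at least $1/(12c^2)$, which gives (\ref{sigma}).

As long as $\ell\le\cE^2N$, inequality (\ref{hazard}) says that $(\ell^{2/3})'\le\frac{62}3(\cE/N)^{1/3}$. Start at a median of $\psi$, which is within $O(\sqrt N)$ of the mean and at which $\ell=o(N)$. Integrate up to $\E\psi+\zeta N$. For $\zeta\le\cE/21$ and large $N$ the level $\cE^2N$ is never reached, and (\ref{LD}) follows. \done

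Neither exponent can be improved. The spherical Sherrington-Kirkpatrick model on projective space has $\Lambda=\ln N$, and its ground-state energy is an extreme eigenvalue of a GOE matrix. There $\sigma$ is of order $N^{1/3}$ \cite{LR}, and the rate in (\ref{LD}) is of order $\zeta^{3/2}$ for small $\zeta$ \cite{BDG}. In the other direction, (\ref{sigma}) turns a fluctuation exponent into a count. Under (A) and (B), if $\sigma=O(N^{\kappa})$ with $0\le\kappa<1/3$, then $\E\,\#_s\ge\exp(cN^{1-3\kappa})$ for large $N$.

Theorem 1 allows all but a fraction $\varepsilon^2$ of the variance to be quenched, so one may wonder whether the typical number of stationary points must be exponential too. It is known to be exponential in the pure spherical $p$-spin models with $p\ge3$ \cite{Su}. In the present generality it need not be.

\stat{Proposition} {\it There is a sequence of landscapes on $M=\mathbb{R}^2$, with $\nu$ the Lebesgue measure and $\beta_N=N$, which satisfies (A), (B), (C) and $\gamma>0$, and for which $\#_s\le\exp(4N^{3/4})$ with probability tending to one.}

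\pf We build exponentially many parallel valleys, almost all of which drain monotonically. Write $x=(y,z)$. Fix a smooth nondecreasing function $\alpha(y)$, equal to $0$ for $y\le1$ and to $1/2$ for $y\ge2$. Fix a smooth function $b(z)\in[0,1]$ with $b(0)=1$ that vanishes for $|z|\ge1/2$. Take both to be built piecewise from rational functions and exponentials. Let $\Psi:\mathbb{R}^2\to S^2$ be the inverse stereographic projection, and let ${\bf v}$ be a standard Gaussian vector in $\mathbb{R}^3$, independent of the $\xi_i$. For $1\le i\le\lceil e^N\rceil$ put $\phi_i=\sqrt N\alpha(y)b(z-i)$, and define
\[
V=\sum_i\xi_i\phi_i+\Big(N-\sum_i\phi_i^2\Big)^{1/2}{\bf v}\cdot\Psi,\qquad
U=A\,\alpha(y)+N^{2/3}y^2+e^{-2N}z^2,
\]
with $A=\sqrt2N-N^{3/4}$. Condition (A) holds because $\Psi$ is an embedding and $V$ is bounded. Condition (B) holds because $Y\le\sup V$. We work on the event
\[
|{\bf v}|\le N^{1/7},\qquad |\max_i\xi_i-\sqrt{2N}|\le N^{1/7},
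\]
whose complement has probability at most $\exp(-cN^{2/7})$.

In the strip $|z-i|<1/2$ we have
\[
\partial_y\cH\ge\alpha'(y)\left[A-\sqrt N\,b(z-i)\,\xi_i-\sqrt N|{\bf v}|\right]+2N^{2/3}y-2\sqrt N|{\bf v}| ,
\]
and the same holds with $b=0$ outside the strips. So a stationary point with $y>1$ must lie in a strip with $\sqrt N\xi_i>A-N^{2/3}$. The mean number of such strips is at most $\exp(3N^{3/4})$. On each strip, and on the half-plane $y\le1$, the function $\cH$ belongs to one fixed family with finitely many real parameters, definable in the real exponential field. This field is o-minimal \cite{Wi}, so the number of isolated stationary points in each such region is bounded by an absolute constant. All stationary points are almost surely isolated, and Markov's inequality gives the bound on $\#_s$.

Next, $-\min\cH=\frac12N^{3/4}+O(N^{2/3})$. Every point with $\Delta(x)\le N^{2/3}$ lies in a strip $i=i(x)$ and satisfies
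\begin{equation}\label{tips}
\phi_i(x)=\left(\tfrac12-o(1)\right)\sqrt N,\qquad \xi_i=(1+o(1))\sqrt{2N}.
\end{equation}
The gradient of $\cH$ is $O(N)$ near $x_*$, so $\int e^{-N\Delta}dx\ge N^{-7}$. Also $\int e^{-\Delta}dx\le e^{O(N)}$. These two bounds and concentration give (C). They also show that the Gibbs mass of $\{\Delta>N^{2/3}\}$ is at most $e^{-N}$. Thus (\ref{tips}) holds for a Gibbs sample with probability $1-o(1/\beta)$.

Let ${\bf 1}_i$ be the indicator of the $i$th strip, and put $i(x)=0$ outside the strips. Integration by parts gives
\[
(1+o(1))\sqrt{2N}=\E\sum_i\xi_i\langle{\bf 1}_i\rangle=\beta\,\E\sum_i\langle\phi_i\rangle\big(1-\langle{\bf 1}_i\rangle\big)\le\frac{\beta\sqrt N}{2}\,\Prob\big(i(x)\ne i(x')\big).
\]
Two points in different strips that satisfy (\ref{tips}) have $R\le\frac34+o(1)$. Hence $\gamma\ge1/\sqrt2$. \done

We turn to a fixed finite temperature $1/\beta$. In \cite{FSW} the Gibbs-Bogoliubov-Feynman functional was restricted to Gaussian trial measures, and the proliferation of its stationary points was found to locate the de Almeida-Thouless line. A general landscape has no preferred trial family. We therefore allow all probability measures $\rho$, and add a weak self-attraction that favours localized ones:
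\begin{equation}\label{GBF}
\mathcal{F}_t(\rho)=\int\cH\,d\rho+\frac1\beta\int\ln\frac{d\rho}{d\nu}\,d\rho+\frac{tN}2\iint\big(1-R(x,y)\big)\,\rho(dx)\rho(dy).
\end{equation}
For $t\ge0$ this is an upper bound on the free energy, and its minimum exceeds the free energy by at most $tN/2$. By a stationary point of $\mathcal{F}_t$ we mean a solution of its Euler-Lagrange equation
\begin{equation}\label{EL}
\rho(dx)\propto\exp\Big\{-\beta\cH(x)+\beta tN\!\int\! R(x,y)\rho(dy)\Big\}\,\nu(dx).
\end{equation}
Let $\mathcal{N}_t$ be the number of solutions. For $t=0$ the only solution is the Gibbs measure.

\stat{Theorem 3} {\it Assume (A), fix $\beta>0$, and suppose that
\[
q=\liminf_{N\to\infty}\E\left[\langle R(x,x')^2\rangle-\langle R(x,x')\rangle^2\right]>0 .
\]
Then for every $\eta>0$,}
\[
\liminf_{N\to\infty}\frac1N\ln\int_0^\eta\E\,\mathcal{N}_t\,dt>0 .
\]

\pf Let $m(\xi)=\langle\Phi\rangle$, and let $\Gamma(\xi)$ be the Gibbs covariance operator of $\Phi$. Then $|m|^2+{\rm Tr}\,\Gamma=N$. Along directions in $\ell^2$ the map $m$ has derivative $\beta\Gamma$, which is continuous in the Hilbert-Schmidt norm. For $t>0$, the solutions of (\ref{EL}) correspond bijectively to the preimages of $\xi$ under the map $\tilde\xi\mapsto\tilde\xi-t\,m(\tilde\xi)$, through $\tilde\xi=\xi+t\int\Phi\,d\rho$.

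We use the area formula on Gaussian space \cite[Ch.~3]{UZ}. For a map $\xi\mapsto\xi+u(\xi)$ with the differentiability just stated, the mean number of non-degenerate preimages of $\xi$ equals
\[
\E\left[\,|{\det}_2(1+\nabla u)|\,\exp\left(-\nabla^*u-|u|^2/2\right)\right].
\]
Here ${\det}_2$ is the Carleman determinant, and $\nabla^*u$ is the Gaussian divergence, whose mean is zero for our bounded $u$ and $\nabla u$. Let $\lambda_1\ge\lambda_2\ge\ldots$ now denote the eigenvalues of $\beta\Gamma$. For $u=-tm$ we have $\ln|{\det}_2(1+\nabla u)|=\sum_ik(t\lambda_i)$. By Jensen's inequality,
\[
\ln\int\E\,\mathcal{N}_t\,d\omega\ge\E\sum_i\int k(t\lambda_i)\,d\omega-\frac N2\int t^2d\omega .
\]
If $\lambda_1\ge2/a$, then $k(t\lambda_1)\ge t\lambda_1$ on the support of $\omega$. For all other terms we use (\ref{omega}) and $\sum_i\lambda_i\le\beta N$. The right-hand side is therefore at least
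\[
3a(1-r)\left(\E\lambda_1-2/a\right)-6ar\beta N-\tfrac32a\eta rN .
\]
On the other hand,
\[
N^2\left(\langle R^2\rangle-\langle R\rangle^2\right)=2\,m\cdot\Gamma m+{\rm Tr}\,\Gamma^2\le2N\lambda_1/\beta ,
\]
so $\E\lambda_1\ge(q-o(1))\beta N/2$. Choose $r$, and with it $a=\eta r^2$, so small that $\frac32(1-r)\beta q>6r\beta+\frac32\eta r$. Then $\int\E\,\mathcal{N}_t\,d\omega$ is exponentially large. The atom of $\omega$ at zero contributes at most one, and the density of $\omega$ is bounded independently of $N$. This proves the theorem. \done

The scope of these results should be kept in mind. They concern mean numbers, and they assert nothing about the number of minima. Constant variance is used in an essential way. Boxes with a boundary, also studied in \cite{FSW}, are not covered. There is no converse to Theorem 1 for $\#_s$, since $U$ itself may have any number of stationary points at high energy.

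Several ingredients come from elsewhere. The Kac-Rice formula with the indicator of a global extremum, and the geometry of constant-variance fields, are central to \cite{TTA,AW}. A shift of the disorder in a direction determined by the maximizer is used in \cite{DEZ} for finite index sets, and the refreshing of the disorder is the method of \cite{Ch}. Pinning to a sampled configuration, and self-consistent pinning as in (\ref{EL}), go back to \cite{FP,Mo}. The reading of the two unequal responses in terms of jumps is familiar in physics \cite{LMW}, and a related physical account ties positive complexity to broken supersymmetry \cite{KD}. For Ising $p$-spin models, where the TAP functional is known, an explicit lower bound on its annealed complexity is given in \cite{Bo}. To our knowledge the new steps are the inequality (\ref{master}), which needs no information about the Hessian spectrum, and the use of the monotonicity in (\ref{key}) to connect it with the overlap distribution.

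\begin{thebibliography}{99}
\bibitem{F04} Y V Fyodorov, {\it Phys. Rev. Lett.} {\bf 92}, 240601 (2004); Erratum {\bf 93}, 149901 (2004)
\bibitem{BD} A J Bray and D S Dean, {\it Phys. Rev. Lett.} {\bf 98}, 150201 (2007)
\bibitem{AB} A Auffinger and G Ben Arous, {\it Ann. Probab.} {\bf 41}, 4214 (2013)
\bibitem{FSW} Y V Fyodorov, H-J Sommers and I Williams, {\it JETP Lett.} {\bf 85}, 261 (2007)
\bibitem{FW} Y V Fyodorov and I Williams, {\it J. Stat. Phys.} {\bf 129}, 1081 (2007)
\bibitem{FLD14} Y V Fyodorov and P Le Doussal, {\it J. Stat. Phys.} {\bf 154}, 466 (2014)
\bibitem{BCNS} D Belius, J \v{C}ern\'y, S Nakajima and M A Schmidt, {\it J. Stat. Phys.} {\bf 186}, 12 (2022)
\bibitem{HS} B Huang and M Sellke, {\it Strong topological trivialization of multi-species spherical spin glasses}, arXiv:2308.09677
\bibitem{FLD20} Y V Fyodorov and P Le Doussal, arXiv:1908.09217
\bibitem{BBM} G Ben Arous, P Bourgade and B McKenna, {\it Landscape complexity beyond invariance and the elastic manifold}, arXiv:2105.05051
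\bibitem{BK} G Ben Arous and P Kivimae, {\it The Larkin mass and replica symmetry breaking in the elastic manifold}, arXiv:2410.22601
\bibitem{Ch} S Chatterjee, {\it Chaos, concentration, and multiple valleys}, arXiv:0810.4221
\bibitem{DEZ} J Ding, R Eldan and A Zhai, {\it Ann. Probab.} {\bf 43}, 3468 (2015) [arXiv:1311.5592]
\bibitem{AC} A Auffinger and W-K Chen, {\it Ann. Probab.} {\bf 45}, 4617 (2017); W-K Chen and A Sen, {\it Comm. Math. Phys.} {\bf 350}, 129 (2017)
\bibitem{Bog} V I Bogachev, {\it Gaussian Measures} (AMS, Providence 1998)
\bibitem{KP} J Kim and D Pollard, {\it Ann. Statist.} {\bf 18}, 191 (1990)
\bibitem{AW} J-M Aza\"{\i}s and M Wschebor, {\it Level Sets and Extrema of Random Processes and Fields} (Wiley, Hoboken 2009)
\bibitem{CCK} V Chernozhukov, D Chetverikov and K Kato, {\it Probab. Theory Relat. Fields} {\bf 162}, 47 (2015)
\bibitem{LR} C A Tracy and H Widom, {\it Comm. Math. Phys.} {\bf 177}, 727 (1996); M Ledoux and B Rider, {\it Electron. J. Probab.} {\bf 15}, 1319 (2010)
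\bibitem{BDG} G Ben Arous, A Dembo and A Guionnet, {\it Probab. Theory Relat. Fields} {\bf 120}, 1 (2001)
\bibitem{Su} E Subag, {\it Ann. Probab.} {\bf 45}, 3385 (2017); see also the review arXiv:2601.15966
\bibitem{Wi} A J Wilkie, {\it J. Amer. Math. Soc.} {\bf 9}, 1051 (1996)
\bibitem{UZ} A S \"Ust\"unel and M Zakai, {\it Transformation of Measure on Wiener Space} (Springer, Berlin 2000)
\bibitem{TTA} J Taylor, A Takemura and R J Adler, {\it Ann. Probab.} {\bf 33}, 1362 (2005)
\bibitem{FP} S Franz and G Parisi, {\it J. Phys. I France} {\bf 5}, 1401 (1995)
\bibitem{Mo} R Monasson, {\it Phys. Rev. Lett.} {\bf 75}, 2847 (1995)
\bibitem{LMW} P Le Doussal, M M\"uller and K J Wiese, {\it Phys. Rev. B} {\bf 85}, 214402 (2012)
\bibitem{KD} J Kent-Dobias, {\it Stationary point complexity via minimal supersymmetry breaking}, arXiv:2606.28298
\bibitem{Bo} J Boursier, {\it The Legendre structure of the TAP complexity for the Ising spin glass}, arXiv:2604.20660
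\end{thebibliography}
\end{document}
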